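\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{lmodern,microtype}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*)}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{motivation}[theorem]{Motivation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{definitionthm}[theorem]{Definition/Theorem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
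\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Af}{\mathfrak{A}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\Kr}{\mathrm{K}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\Qr}{\mathrm{Q}}
\newcommand{\Mb}{\mathbb{M}}
\newcommand{\miid}{\,\|\,}
\newcommand{\Do}{\mathsf{do}}
\newcommand{\anc}{\mathsf{Anc}}
\newcommand{\pa}{\mathsf{Pa}}
\newcommand{\de}{\mathsf{De}}
\newcommand{\Distr}{\mathsf{Distr}}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\sm}{\setminus}
\newcommand{\sep}[1]{\mathrel{\perp^{\mathsf{id}}_{#1}}}

\title{Notes on a Direct Proof of the\\ Measure-Theoretic ID Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen (arXiv:2603.24333, Theorem~5.3) carried the ``one-line'' ID algorithm of
Richardson et al.\ over to causal Bayesian networks with positive and continuous
Markov kernels on Polish spaces. We give a short, self-contained proof of this
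theorem, completeness included. It uses no graphical separation, Markov property
or causal calculus. Soundness comes from updating the law of the noise of one
district, one observation at a time. Completeness comes from an explicit
perturbation that works on any prescribed Polish spaces with at least two points
each. In a separate section, the same updating lemma gives a short proof of the
measure-theoretic causal calculus (Theorem~3.7 of the same paper).
\end{abstract}

\tableofcontents

\section{Preliminaries}

Our notation follows \cite{chen}. Graphs are finite and state spaces are standard
Borel. The three textbook facts below are all that the proof of the ID theorem
needs beyond elementary measure theory.

\begin{definitionthm}[Markov kernels]\label{dt:kernels}
We write $\Kr(X\miid T)$ for a Markov kernel from $\Tc$ to $\Xc$. The product
$\Kr_1(X\miid Y,T)\otimes\Kr_2(Y\miid T)$ draws first $Y$ and then $X$. For a set
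$S$ ordered by $\prec$, the product $\bigotimes^\succ_{v\in S}\Kr_v$ draws its
variables in increasing order, and arguments that are not drawn are inputs. Put
$S_{\prec v}=\{w\in S:w\prec v\}$. Equality, absolute continuity ($\ll$) and
equivalence ($\sim$) of kernels are meant at every input. A kernel between Polish
spaces is \textbf{continuous} if it is weakly continuous in its input, and
\textbf{positive} if it always charges every non-empty open set.
\begin{enumerate}
\item For every kernel $\Kr(X\miid T)$ there is a measurable $f$ such that
$f(t,U)$ has law $\Kr(\cdot\miid t)$ for all $t$, where $U$ is uniform on $[0,1]$
\cite[Lemma~3.22]{kal02}.
\item Every kernel $\Kr(X,Y\miid T)$ equals
$\Kr(X\mid Y\miid T)\otimes\Kr(Y\miid T)$ for some \textbf{conditional kernel}
$\Kr(X\mid Y\miid T)$, measurable in $(y,t)$. Two versions differ on a measurable
set whose section at each $t$ is $\Kr(Y\miid t)$-null \cite[Theorem~1.25]{kal17}.
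\item On Polish spaces, if probability measures $\alpha_n\to\alpha$ and
$\beta_n\to\beta$ weakly, then $\alpha_n\otimes\beta_n\to\alpha\otimes\beta$
weakly \cite[Theorem~2.8]{bil}.
\end{enumerate}
\end{definitionthm}

\begin{definition}[Causal Bayesian network]\label{def:cbn}
An \textbf{L-iCBN} $\Mc$ consists of a DAG $\Df$ on parentless input nodes $\Ic$,
observed nodes $\Vc$ and latent nodes $\Lc$, a space $\Xc_v$ for each node, and a
mechanism $\Prb_v(X_v\miid X_{\pa_\Df(v)})$ for each $v\in\Vc\cup\Lc$. The
variables are drawn from their mechanisms in a topological order. The intervention
$\Do(x_B)$ sets $X_B=x_B$ instead of drawing it.

For $v\in\Vc$, let $\Lambda(v)$ consist of $v$ and the latent nodes that have a
directed path to $v$ through latent nodes only, and put
$\Lambda(S)=\bigcup_{v\in S}\Lambda(v)$. The \textbf{observable graph} $\Af$ on
$\Ic\cup\Vc$ has an edge $w\to v$ if $w$ is a parent in $\Df$ of a node of
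$\Lambda(v)$. It has an edge $v\leftrightarrow w$ between distinct $v,w\in\Vc$ if
$\Lambda(v)\cap\Lambda(w)\ne\emptyset$. This is the usual latent projection, and
$\pa$ without a subscript refers to it.
\end{definition}

\begin{notation}[Structural equations]
Represent the mechanisms as in Definition/Theorem~\ref{dt:kernels}(1), with
independent uniform noises $U_v$, and substitute out the latent variables. This
gives measurable maps $f_v$ with
\begin{equation}\label{eq:sem}
    X_v=f_v\big(X_{\pa(v)},U_{\Lambda(v)}\big),\qquad v\in\Vc.
\end{equation}
An intervention replaces some of these equations by constants and leaves the
others unchanged.

Until Section~\ref{sec:calculus} we take $\Ic=\emptyset$ and speak of an L-CBN.
For $S\subseteq\Vc$ we write
\[
    \Qc[S]\coloneqq\Prb_\Mc(X_S\miid\Do(X_{\Vc\sm S})).
\]
\end{notation}

\begin{definition}[Positive and continuous models]
The class $\Mb_c^+(\Af)$ contains the L-CBNs with observable graph $\Af$ whose
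mechanisms are positive and continuous, and which admit $\sigma$-finite measures
$\mu_v$ with
\begin{equation}\label{eq:equiv}
    \Qc[S]\sim\mu_S\coloneqq\bigotimes_{v\in S}\mu_v
    \qquad\text{for all }S\subseteq\Vc.
\end{equation}
Only their null sets matter, so we take the $\mu_v$ to be probability measures.
\end{definition}

\begin{definition}[Districts and fixing]\label{def:fix}
Let $\Af_S$ be the subgraph induced on $S\subseteq\Vc$. Its \textbf{districts} are
its components with respect to bidirected edges, and they form the set
$\Distr(\Af_S)$. We call $S$ \textbf{connected} if there is exactly one district.
Each node counts as its own ancestor and descendant.

A node $r\in S$ is \textbf{fixable in $S$} if its district in $\Af_S$ is disjoint
from $L\coloneqq\de_{\Af_S}(r)\sm\{r\}$. With $N\coloneqq S\sm\de_{\Af_S}(r)$, the
\textbf{fixing operation} sends a kernel $\Qr(X_S\miid X_{\Vc\sm S})$ to
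\[
    \phi_r(\Qr)\coloneqq
    \Qr(X_L\mid X_N,X_r\miid X_{\Vc\sm S})\otimes\Qr(X_N\miid X_{\Vc\sm S}),
\]
where any conditional version may be used. A \textbf{continuous version} of
$\phi_r(\Qr)$ is a continuous kernel that agrees with it, at each $x_{\Vc\sm S}$,
for $\mu_r$-almost all $x_r$.

A set $S$ is \textbf{reachable} if it arises from $\Vc$ by removing fixable nodes
one at a time. We then write $\phi_{\Vc\sm S}(\,\cdot\,;\Af)$ for the
corresponding sequence of fixing operations. A set is \textbf{intrinsic} if it is
a district of $\Af_S$ for some reachable $S$.
\end{definition}

\begin{remark}[Intrinsic sets]\label{rem:intrinsic}
In any topological order, the last node of each district is fixable. If $D$ is a
district of a reachable set, we can therefore remove nodes of the other districts
until only $D$ is left. So a set is intrinsic if and only if it is connected and
reachable.
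\end{remark}

\section{A motivating question and an example}

For discrete variables, $\Qc[S](x_S\miid x_{\Vc\sm S})$ is the probability that
$f_v(x_{\pa(v)},U_{\Lambda(v)})=x_v$ for all $v\in S$. Different districts use
disjoint noises, and the district factorization of Tian and Pearl \cite{tian}
follows. For continuous variables these events may be null. The mechanisms need
not have densities either, since \eqref{eq:equiv} only concerns kernels in which
the latent variables have been integrated out. One has to multiply conditional
kernels, and then the choice of versions matters.

\begin{example}[A product that depends on the versions]
Take $a\to b\to c$ and $a\leftrightarrow c$. Let $X_a$ be uniform on $[0,1]$, and
let $X_b=X_a$ and $X_c=0$. At each $x_b$, both $\delta_0$ and
$\delta_{\mathbf 1\{x_a=x_b\}}$ are conditional laws of $X_c$ given $X_a$ under
$\Qc[\{a,c\}]$. When multiplied by $\Qc[\{b\}]\otimes\Prb_\Mc(X_a)$, the first
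gives $X_c=0$ and the second gives $X_c=1$.
\end{example}

\begin{motivation}
Can one construct a single kernel for each node that is an exact factor of all
the interventional kernels to be compared?
\end{motivation}

Proposition~\ref{prop:factors} does this in every L-CBN. In the main result,
Theorem~\ref{thm:id}, the hypotheses on the model then serve only to pass from
these factors to arbitrary versions.

\section{Conditioning the noise}

\subsection{An updating lemma}

Suppose that some terms of a sequence are computed from a noise $Z$, and the rest
from an independent noise. The posterior of $Z$ can then be found without knowing
how the rest were computed. This is the recursion of Bayesian filtering. That it
does not depend on the strategy of a controller is a classical idea in stochastic
control \cite{astrom}.

\begin{lemma}[Updating]\label{lem:update}
Fix a probability measure $\nu$ on $\Zc$, a set $H\subseteq\{1,\dots,m\}$, and
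measurable maps $F_i:\Tc\times\Xc_{<i}\times\Zc\to\Xc_i$ for $i\in H$. There is a
kernel $\Pi(Z\miid T,X_1,\dots,X_m)$, depending only on these data, with the
following property. Let $t\in\Tc$, let $Z$ have law $\nu$, and let $Z'$ be
independent of $Z$. Suppose that
\begin{itemize}
\item $X_i=F_i(t,X_{<i},Z)$ for $i\in H$;
\item $X_i$ is some measurable function of $(X_{<i},Z')$ for $i\notin H$.
\end{itemize}
Then $\Pi(\cdot\miid t,X_1,\dots,X_m)$ is a conditional law of $Z$ given
$(X_1,\dots,X_m,Z')$.
\end{lemma}

\begin{proof}
We construct a conditional law $\Pi_i(\cdot\miid t,X_{\le i})$ of $Z$ given
$\Fc_i=\sigma(X_{\le i},Z')$, starting from $\Pi_0=\nu$. If $i\notin H$, then
$\Fc_i=\Fc_{i-1}$ and we keep $\Pi_i=\Pi_{i-1}$. If $i\in H$, disintegrate
\[
    \delta_{F_i(t,x_{<i},z)}(\dr x_i)\,\Pi_{i-1}(\dr z\miid t,x_{<i})
    =\Pi_i(\dr z\miid t,x_{\le i})\,\kappa_i(\dr x_i\miid t,x_{<i})
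\]
by Definition/Theorem~\ref{dt:kernels}(2). At $x_{<i}=X_{<i}$, the left side is a
conditional law of $(X_i,Z)$ given $\Fc_{i-1}$. Hence, for $G\in\Fc_{i-1}$ and
measurable sets $M,M'$,
\[
    \Prb(G,\,X_i\in M,\,Z\in M')
    =\mathbb E\big[\mathbf 1_G\,\mathbf 1_M(X_i)\,\Pi_i(M'\miid t,X_{\le i})\big].
\]
The events $G\cap\{X_i\in M\}$ form a $\pi$-system generating $\Fc_i$, so $\Pi_i$
is as required. Take $\Pi=\Pi_m$.
\end{proof}

\subsection{Common factors of interventional kernels}

\begin{proposition}[Common factors]\label{prop:factors}
Let $\Mc$ be any L-CBN, let $S\subseteq\Vc$, and let $\prec$ be a topological
order of $\Af_S$. There are kernels
$\Kr_v(X_v\miid X_{S_{\prec v}},X_{\Vc\sm S})$, $v\in S$, such that
\[
    \Qc[R]=\bigotimes^\succ_{v\in R}\Kr_v
\]
for every $R\subseteq S$ that meets each district of $\Af_S$ in an initial
segment of that district, possibly the empty one.
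\end{proposition}

\begin{proof}
Let $v$ lie in the district $D$. Put $Z=U_{\Lambda(D)}$ and $t=x_{\Vc\sm S}$, and
let $Z'$ collect the other noises. Take $\Pi$ from Lemma~\ref{lem:update} for the
sequence indexed by $S_{\prec v}$, with $H=D_{\prec v}$ and the maps in
\eqref{eq:sem}. Define $\Kr_v$ as the image of $\Pi$ under
$f_v(x_{\pa(v)},\cdot)$. This definition does not involve $R$.

Now suppose $v\in R$, and apply $\Do(x_{\Vc\sm R})$. The node $v$ and the nodes
of $D_{\prec v}$ lie in $R$, so they keep their equations. Every other node of
$S_{\prec v}$ lies in another district, so its variable is either constant or a
function of its predecessors and $Z'$. By the lemma, $\Kr_v$ is a conditional law
of $X_v$ given $X_{S_{\prec v}}$. The coordinates outside $R$ are constants, so
the chain rule gives the claim.
\end{proof}

\section{The ``one-line'' ID algorithm}

Let $A,B\subseteq\Vc$ be non-empty and disjoint, put
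$\Dc\coloneqq\anc_{\Af_{\Vc\sm B}}(A)$, and fix a topological order $\prec$ of
$\Af_\Dc$. A \textbf{factorization} of the district kernels is a family
$\Qr_v(X_v\miid X_{\Dc_{\prec v}},X_{\Vc\sm\Dc})$, $v\in\Dc$, with
$\Qc[D]=\bigotimes^\succ_{v\in D}\Qr_v$ for every $D\in\Distr(\Af_\Dc)$. As in
\cite{chen}, the product $\bigotimes^\succ_D\Qc[D]$ stands for
$\bigotimes^\succ_{v\in\Dc}\Qr_v$.

\begin{theorem}[Measure-theoretic ID algorithm {\cite[Theorem~5.3]{chen}}]\label{thm:id}
\leavevmode
\begin{enumerate}
\item \textbf{Soundness.} Suppose that every district of $\Af_\Dc$ is intrinsic,
and let $\Mc\in\Mb_c^+(\Af)$. Then, pointwise,
\[
\begin{aligned}
    \Prb_\Mc(X_A\in\cdot\miid\Do(X_B))
    &=\Big(\bigotimes^\succ_{D\in\Distr(\Af_\Dc)}\Qc[D]\Big)(\cdot,\Xc_{\Dc\sm A})\\
    &=\Big(\bigotimes^\succ_{D\in\Distr(\Af_\Dc)}
      \phi_{\Vc\sm D}(\Prb_\Mc(X_\Vc);\Af)\Big)(\cdot,\Xc_{\Dc\sm A}).
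\end{aligned}
\]
Here the output of each fixing operation is replaced by its continuous version,
which exists and is unique. Factorizations exist, and the identities hold for all
choices of order, factorization, fixing sequences and conditional versions.
\item \textbf{Completeness.} Suppose that some district of $\Af_\Dc$ is not
intrinsic. Then the effect is not identifiable. More precisely, on any Polish
spaces $\Xc_v$, $v\in\Vc$, with at least two points each, there are
$\Mc_1,\Mc_2\in\Mb_c^+(\Af)$ with $\Prb_{\Mc_1}(X_\Vc)=\Prb_{\Mc_2}(X_\Vc)$ and
\[
    \Prb_{\Mc_1}(X_A\miid\Do(x_B))\ne\Prb_{\Mc_2}(X_A\miid\Do(x_B))
    \qquad\text{for every }x_B.
\]
\end{enumerate}
\end{theorem}

Since $\mu_r\sim\Prb_\Mc(X_r)$, the last expression in (1) is determined by $\Af$
and the observational distribution. Both parts use one observation. The parents
of nodes of $\Dc$ lie in $\Dc\cup B$, so \eqref{eq:sem} gives, in every L-CBN,
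\begin{equation}\label{eq:anc}
    \Prb_\Mc(X_\Dc\miid\Do(X_B))=\Qc[\Dc].
\end{equation}

\subsection{Soundness}

\begin{proof}[Proof of Theorem~\ref{thm:id}(1)]
\textbf{Step~1: continuity and support.} If $\Kr(X\miid Y)$ is continuous, then so
is $y\mapsto\Kr(\cdot\miid y)\otimes\delta_y$, by
Definition/Theorem~\ref{dt:kernels}(3). Thus $\int h(x,y)\,\Kr(\dr x\miid y)$ is
bounded and continuous whenever $h$ is. Integrating out the nodes of $S\cup\Lc$
in reverse topological order shows that every $\Qc[S]$ is continuous. Also,
$\Qc[\{v\}]$ is a mixture of values of the positive kernel $\Prb_v$, and
$\Qc[\{v\}]\ll\mu_v$. So $\mu_v$ has full support.

\medskip\noindent
\textbf{Step~2: fixing.} Let $r$ be fixable in $S$, with $N$ and $L$ as in
Definition~\ref{def:fix}. Order $\Af_S$ topologically by listing $N$, then $r$,
then $L$. By fixability, $r$ comes last in its district. So
Proposition~\ref{prop:factors} applies to both $R=S$ and $R=S\sm\{r\}$. Grouping
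the factors, we get
\[
    \Qc[S]=\Kr_L\otimes\Kr_r\otimes\Kr_N,\qquad
    \Qc[S\sm\{r\}]=\Kr_L\otimes\Kr_N.
\]
By the first identity, $\Kr_N$ is the $N$-marginal of $\Qc[S]$, and $\Kr_L$ is a
conditional kernel of $X_L$ given $(X_N,X_r)$. By the second, this version gives
$\phi_r(\Qc[S])=\Qc[S\sm\{r\}]$ exactly.

Fix $x_{\Vc\sm S}$. By \eqref{eq:equiv}, any other version equals $\Kr_L$ outside
a $(\mu_N\otimes\mu_r)$-null set, and $\Kr_N\ll\mu_N$. By Fubini's theorem, that
version gives the same output for $\mu_r$-almost all $x_r$. Step~1 now shows that
$\Qc[S\sm\{r\}]$ is a continuous version of the output. It is the only one,
because sets of full $\mu_r$-measure are dense. Induction along any fixing
sequence gives $\phi_{\Vc\sm D}(\Prb_\Mc(X_\Vc);\Af)=\Qc[D]$ for every reachable
$D$. With Remark~\ref{rem:intrinsic}, this proves the second equality.

\medskip\noindent
\textbf{Step~3: the product.} Apply Proposition~\ref{prop:factors} to $S=\Dc$.
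Taking for $R$ each district in turn shows that $(\Kr_v)$ is a factorization.
Taking $R=\Dc$ shows that its product is $\Qc[\Dc]$.

Let $(\Qr_v)$ be another factorization. Fix $x_{\Vc\sm\Dc}$ and a node $v$ in a
district $D$. At every $x_{\Dc\sm D}$, both $\Qr_v$ and $\Kr_v$ are conditional
laws of $X_v$ given $X_{D_{\prec v}}$ under $\Qc[D]\sim\mu_D$. So they agree for
$\mu_{D_{\prec v}}$-almost all $x_{D_{\prec v}}$, and by Fubini's theorem they
agree $\mu_{\Dc_{\prec v}}$-almost everywhere. The measure
$\bigotimes^\succ_{w\in\Dc_{\prec v}}\Kr_w$ is a marginal of $\Qc[\Dc]$, so it is
dominated by $\mu_{\Dc_{\prec v}}$. Induction along $\prec$ therefore gives
$\bigotimes^\succ_{v\in\Dc}\Qr_v=\bigotimes^\succ_{v\in\Dc}\Kr_v=\Qc[\Dc]$.
With \eqref{eq:anc}, this proves the first equality.
\end{proof}

\subsection{Completeness}

The construction draws on two ideas from the discrete case. One is the parity
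argument on hedges of Shpitser and Pearl \cite{sp}. The other is the perturbation
of mechanisms by mean-zero functions, which Evans \cite{evans} used to compute
tangent cones of latent variable models.

Choose probability measures $\mu_v$ of full support on the given spaces. Each
$\Xc_v$ carries a non-constant bounded continuous function. Standardizing it gives
a bounded continuous $s_v(x_v)$ with
\[
    \int s_v\,\dr\mu_v=0,\qquad\int s_v^2\,\dr\mu_v=1.
\]
Call a bounded continuous function of $(x_v,x_{\pa(v)})$ \textbf{$v$-centred} if
its integral against $\mu_v(\dr x_v)$ vanishes identically. For non-empty
$C\subseteq\Vc$, let $\Gc_C$ be the set of finite sums of products
$\prod_{v\in C}g_v$ in which each $g_v$ is $v$-centred.

\begin{lemma}[Perturbation]\label{lem:perturb}
For $v\in\Vc$, let $k_v\ge\frac12$ be such that $k_v-1$ is $v$-centred, and write
$k_S=\prod_{v\in S}k_v$. Let $g\in\Gc_C$.
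\begin{enumerate}
\item If $r\notin C$ has a child in $C$, then $g\,k_r\in\Gc_{C\cup\{r\}}$.
\item If $C$ is connected, then for all small $\varepsilon>0$ there is a model in
$\Mb_c^+(\Af)$ in which every $\Qc[S]$ has $\mu_S$-density
\begin{equation}\label{eq:density}
    k_S+\varepsilon\,\mathbf 1\{C\subseteq S\}\,g\,k_{S\sm C}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $g\,k_r=(k_r-s_r^2)\cdot g+s_r\cdot(s_rg)$. The functions $k_r-s_r^2$
and $s_r$ are $r$-centred. Moreover $s_rg\in\Gc_C$, since $s_r$ can be absorbed
into the factor belonging to a child of $r$.

(2) Write $g=\sum_{j=1}^J\prod_{v\in C}g_v^j$. Replace each bidirected edge $e$
of $\Af$ by a parentless latent parent of its two endpoints, carrying independent
fair signs $\xi_e^1,\dots,\xi_e^J$. For $v\in C$, let $\sigma_v^j$ be the product
of the $\xi_e^j$ over the bidirected edges $e$ of $\Af_C$ at $v$. Give $v$ the
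mechanism with $\mu_v$-density
\[
    p_v=k_v+\varepsilon^{1/|C|}\sum_{j=1}^J\sigma_v^jg_v^j\quad(v\in C),
    \qquad p_v=k_v\quad(v\notin C).
\]
These functions are bounded and continuous, integrate to one, and exceed
$\frac14$ for small $\varepsilon$. The density of $\Qc[S]$ is the average of
$\prod_{v\in S}p_v$ over the signs, which is positive. So the model lies in
$\Mb_c^+(\Af)$.

Expand this product. A term is given by disjoint sets
$R_1,\dots,R_J\subseteq S\cap C$, where $R_j$ contains the nodes at which the
$j$th summand is chosen. Now $\prod_{v\in R_j}\sigma_v^j$ is the product of the
$\xi_e^j$ over the bidirected edges between $R_j$ and $C\sm R_j$. Since $C$ is
connected, the term averages to zero unless each $R_j$ is $\emptyset$ or $C$. The
remaining terms add up to \eqref{eq:density}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(2)]
\textbf{Step~1: a larger connected set.} Let $D\in\Distr(\Af_\Dc)$ be
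non-intrinsic, and let $F$ be a minimal reachable set containing $D$. Then
$F\ne D$, and no node of $F\sm D$ is fixable in $F$. In particular, every node of
$F\sm D$ has a child in $F$. The last node of each district of $\Af_F$ is
fixable, so each of these districts meets $D$. Since $D$ is connected, so is $F$.
As $D$ is a maximal connected subset of $\Dc$, it follows that
$F\not\subseteq\Dc$.

\medskip\noindent
\textbf{Step~2: the two models.} Every $w\in\Dc\sm A$ has a child in $\Dc$.
Choose one and call it $c(w)$. For $v\in\Vc$ put
\[
    h_v=s_v\prod_{w:\,c(w)=v}s_w,\qquad k_v=1+\delta h_v,
\]
with $\delta>0$ so small that all $k_v\ge\frac12$. Each $h_v$ is $v$-centred, so
$g\coloneqq\prod_{v\in D}h_v$ lies in $\Gc_D$. Adjoin the nodes of $F\sm D$ to
$D$ in reverse topological order. Each has a child that is already present, so
Lemma~\ref{lem:perturb}(1) gives $g\,k_{F\sm D}\in\Gc_F$.

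Let $\Mc_1$ and $\Mc_2$ be the models given by Lemma~\ref{lem:perturb}(2) for
$g\in\Gc_D$ and for $g\,k_{F\sm D}\in\Gc_F$, with the same $\varepsilon$. Both
have the observational density $k_\Vc+\varepsilon\,g\,k_{\Vc\sm D}$. Since
$D\subseteq\Dc$ and $F\not\subseteq\Dc$, their densities for $\Qc[\Dc]$ differ by
$\varepsilon\,g\,k_{\Dc\sm D}$.

\medskip\noindent
\textbf{Step~3: the effects differ.} Let $\psi=\prod_{a\in A}s_a$. By
\eqref{eq:anc}, at every $x_B$ the means of $\psi(X_A)$ under $\Do(x_B)$ in the
two models differ by
\[
    \varepsilon\int\psi\,g\,k_{\Dc\sm D}\,\dr\mu_\Dc
    =\varepsilon\sum_{D\subseteq R\subseteq\Dc}\delta^{|R\sm D|}
      \int\psi\prod_{v\in R}h_v\,\dr\mu_\Dc.
\]
For $R=\Dc$, each $s_w$ with $w\in\Dc$ occurs exactly twice in the integrand:
once in $h_w$, and once in either $\psi$ or $h_{c(w)}$. This integral is $1$. For
any other $R$, each $s_w$ occurs at most twice, so the integral is $0$ or $1$.
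The difference is therefore positive.
\end{proof}

\section{Causal calculus from the same lemma}\label{sec:calculus}

The proof of Theorem~\ref{thm:id} is now complete. We add that
Lemma~\ref{lem:update} also proves the causal calculus, on which the treatment in
\cite{chen} is built. Input nodes are allowed again.

For disjoint $A\subseteq\Vc$ and $B,C\subseteq\Ic\cup\Vc$, write
$A\sep{\Af}B\mid C$ if every path from $A$ to $B'\coloneqq B\cup(\Ic\sm C)$ has a
non-collider in $C$ or a collider outside $\anc_\Af(C)$. We use Richardson's
augmentation criterion \cite{ric}, a purely graphical restatement of this
condition. Let $W=\anc_\Af(A\cup B'\cup C)$, and call $\Delta\cup\pa(\Delta)$ the
\textbf{family} of a district $\Delta$ of $\Af_W$. Each input node is a district
by itself. Join two nodes of $W$ if they lie in a common family. Then
$A\sep{\Af}B\mid C$ holds if and only if $C$ separates $A$ from $B'$ in this
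undirected graph.

\begin{proposition}[Strong global Markov property {\cite[Theorem~6.3]{forre}}, for disjoint sets]\label{prop:gmp}
If $A\sep{\Af}B\mid C$, then a single kernel $\Kr(X_A\miid X_C)$ is a conditional
law of $X_A$ given $(X_B,X_C)$ at every input $x_\Ic$.
\end{proposition}

\begin{proof}
Let $A^*$ be the set of nodes reached from $A$ in the undirected graph without
entering $C$. It is disjoint from $B\cup C\cup\Ic$. Let $H\subseteq\Vc$ be the
union of the districts whose families meet $A^*$. Then
\[
    A^*\subseteq H,\qquad H\cup\pa(H)\subseteq A^*\cup C,\qquad
    \pa(W\sm H)\cap A^*=\emptyset.
\]
Put $Z=U_{\Lambda(H)}$ and $t=x_{C\cap\Ic}$, and let $Z'$ collect the other
noises. Order $W$ topologically and substitute out the nodes outside $C$ in
\eqref{eq:sem}. For $v\in H$, this makes $X_v$ a fixed function of $t$, of $Z$
and of the earlier variables in $C\cap\Vc$. For $v\in W\sm H$ and any given
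$x_\Ic$, it makes $X_v$ a function of $Z'$ and of the earlier variables in
$C\cap\Vc$.

Lemma~\ref{lem:update}, applied to the sequence $X_{C\cap\Vc}$, gives one kernel
$\Pi(Z\miid X_C)$ that is a conditional law of $Z$ given $(X_C,Z')$ at every
$x_\Ic$. Since $B\subseteq W\sm H$, the variable $X_B$ is a function of
$(X_C,Z')$. Since $A\subseteq H$, the variable $X_A$ is a fixed function of
$(X_C,Z)$. Take for $\Kr$ the image of $\Pi$ under that function.
\end{proof}

Now let $A,B,C\subseteq\Vc$ and $D\subseteq\Ic\cup\Vc$ be disjoint. Intervening
on $D\cap\Vc$ turns these nodes into inputs and deletes the edges with an
arrowhead at them. This gives a model $\Mc_{\Do(D)}$ with graph $\Af_{\Do(D)}$.
Write $\Prb$ for its kernels, with the common input $t=x_{\Ic\cup D}$ suppressed.
The model $\Mc_{\Do(I_B,D)}$, with graph $\Af_{\Do(I_B,D)}$, has a further input
$I_b\to b$ for each $b\in B$. Its value $\star$ keeps the mechanism of $b$, and a
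value $x_b\in\Xc_b$ forces $X_b=x_b$.

\begin{theorem}[Causal calculus {\cite[Theorem~3.7]{chen}}]\label{thm:calculus}
In each rule, $G$ ranges over the subsets of $B$.
\begin{enumerate}
\item Let $A\sep{\Af_{\Do(D)}}B\mid C\cup D$. One kernel $\Kr(X_A\miid X_C,X_D)$
is a version of all $\Prb(X_A\mid X_G,X_C)$. Arbitrary versions satisfy
\[
    \Prb(X_A\mid X_B,X_C)=\Prb(X_A\mid X_C)\qquad\Prb(X_B,X_C)\text{-a.s.}
\]
\item Let $A\sep{\Af_{\Do(I_B,D)}}I_B\mid B\cup C\cup D$. One kernel
$\Kr(X_A\miid X_B,X_C,X_D)$ is a version of all
$\Prb(X_A\mid X_{B\sm G},X_C\miid\Do(X_G))$. If
$\Prb(X_B,X_C)\ll\bar\Prb\coloneqq\Prb(X_C\miid\Do(X_B))\otimes\Prb(X_B)$, then
arbitrary versions satisfy
\[
    \Prb(X_A\mid X_C\miid\Do(X_B))=\Prb(X_A\mid X_B,X_C)
    \qquad\Prb(X_B,X_C)\text{-a.s.}
\]
\item Let $A\sep{\Af_{\Do(I_B,D)}}I_B\mid C\cup D$. One kernel
$\Kr(X_A\miid X_C,X_D)$ is a version of all $\Prb(X_A\mid X_C\miid\Do(X_G))$. If
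$\Prb(X_C)\ll\Prb(X_C\miid\Do(X_B))$, then arbitrary versions satisfy, at every
$x_B$,
\[
    \Prb(X_A\mid X_C\miid\Do(x_B))=\Prb(X_A\mid X_C)\qquad\Prb(X_C)\text{-a.s.}
\]
\end{enumerate}
If $\Xc_A$ has at least two points, the absolute continuity in (2) and in (3) is
also necessary for the respective identity to hold for all versions.
\end{theorem}

Given Proposition~\ref{prop:gmp}, the argument is that of \cite{forre,chen}. We
include it for all three rules.

\begin{proof}
\textbf{Step~1: common versions.} For (1), apply Proposition~\ref{prop:gmp} to
$\Mc_{\Do(D)}$ and use the tower property. For (2) and (3), apply it to
$\Mc_{\Do(I_B,D)}$, and set the input $I_b$ to $x_b$ for $b\in G$ and to $\star$
otherwise.

\medskip\noindent
\textbf{Step~2: sufficiency.} Every version equals $\Kr$ almost surely under the
law of its own conditioning variables. This proves (1). An interventional version
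differs from $\Kr$ on a set whose section at every $x_B$ is
$\Prb(X_C\miid\Do(x_B))$-null. Such a set is also $\bar\Prb$-null. The assumed
absolute continuity gives (3) and (2).

\medskip\noindent
\textbf{Step~3: necessity.} Suppose that absolute continuity fails at $t$. In
(3), take $N=\{x_B\}\times N'$, where $N'$ is null for $\Prb(X_C\miid\Do(x_B))$
but not for $\Prb(X_C)$. In (2), take a $\bar\Prb$-null set of positive
$\Prb(X_B,X_C)$-measure, and obtain $N$ by deleting its sections that are not
$\Prb(X_C\miid\Do(x_B))$-null. This affects only a $\Prb(X_B)$-null set of values
$x_B$, so the measure stays positive. In either case, an interventional version
remains a version when it is redefined on $\{t\}\times N$. Redefine it there as
each of two distinct point masses. The two results cannot both satisfy the
identity with the same observational version.
\end{proof}

\section{Discussion}

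For discrete variables, the ID algorithm goes back to Tian and Pearl \cite{tian},
and its one-line form to Richardson, Evans, Robins and Shpitser \cite{rers}. Zhao
\cite{zhao} relates fixing to intervention through a single-world Markov
property, on countable state spaces. The measure-theoretic theory is due to
Forr\'e \cite{forre}, Forr\'e and Mooij \cite{fm}, and Chen \cite{chen}. The use
of continuous versions comes from Gill and Robins \cite{gr}.

In \cite{chen}, a fixing step is justified by two separation statements in a
graph with regime inputs and by Rules~(2) and~(3) of the calculus. Those rules
rest on the strong global Markov property, which \cite{forre} derives from the
separoid rules for graphs and for transitional conditional independence. The
product formula and completeness are stated in \cite{chen} without a separate
proof. Here Lemma~\ref{lem:update} replaces that whole chain. Fixing and the
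product formula become instances of one identity, Proposition~\ref{prop:factors},
for different sets $R$. We have kept from \cite{chen} the final passage to the
continuous version, by Fubini's theorem and full support.

Completeness for discrete variables was established by Shpitser and Pearl
\cite{sp} and by Huang and Valtorta \cite{hv}. The pair $D\subsetneq F$ in our
proof plays the role of a hedge; see \cite{shp} for the relation between hedges
and intrinsic sets. Kivva et al.\ \cite{kivva} stressed that the two witnessing
models must be positive, which deterministic parity models are not. Karvanen
\cite{karvanen} gives tools for extending positive constructions on finite spaces
to larger graphs. Our models are positive from the start, and
\eqref{eq:density} gives all their interventional kernels in closed form. As a
result, the directed paths from $D$ to $A$ need no separate treatment when they
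pass through $F$, and binary and real-valued variables are covered by the same
computation.

\end{document}
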